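\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MI}{\operatorname{I}}
\newcommand{\Ent}{\operatorname{H}}

\title{A Short Proof of the Optimality of\\ Secret Randomised Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the release of data $X=(S,U)$ when the component $S$ must be protected under every distribution of $X$. Lopuha\"a-Zwakenberg and Goseling showed that, for a large enough privacy parameter $\varepsilon$, their protocol Secret Randomised Response (SRR) maximises the mutual information between input and output. Their proof passes through the extreme rays of a cone, a linear program of exponential size, and a closed-form solution of its dual. We replace these steps by a lower bound on one partial derivative of entropy. The argument also shows that the optimum is essentially unique, and that $\e^{\varepsilon}\geq\frac{6}{p}\log\frac{\e}{p}$ suffices, where $p>0$ is the smallest input probability. The original proof tacitly assumes $p>0$. We settle the case $p=0$ as well: the statement is then false, apart from two degenerate cases.
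\end{abstract}

\section{Introduction}

Suppose that a user holds data $X=(S,U)$ and sends a randomised version $Y$ of it to an aggregator. The aggregator wants $\MI(X;Y)$ to be large, while the user wants to hide $S$. In the Robust Local Differential Privacy (RLDP) framework of Lopuha\"a-Zwakenberg and Goseling~\cite{LG21}, the user demands that
\begin{equation}\label{eq:rldp}
\mathbb{P}(Y=y|S=s)\leq \e^{\varepsilon}\,\mathbb{P}(Y=y|S=s')
\end{equation}
for all $y,s,s'$, whenever the distribution of $X$ lies in a given set $\mathcal{F}$.

The main optimality theorem of that work \cite[Theorem 7]{LG21} treats the case in which $\mathcal{F}$ contains all distributions. It says that, for a fixed distribution $P$ and all large $\varepsilon$, no private protocol has a higher utility $\MI_P(X;Y)$ than Secret Randomised Response (SRR).

Our proof of this theorem compares two rates. The likelihood vector of any output of a private protocol arises, up to scaling, by raising some coordinates of a likelihood vector of SRR. Raising these coordinates increases the conditional entropy at a rate of at least $p\log 2$, where $p=\min_xP_x$. The linear function that agrees with conditional entropy on the vectors of SRR has slopes that tend to $0$ as $\varepsilon\to\infty$. For large $\varepsilon$ this linear function is therefore a lower bound, and SRR attains it.

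\subsection{Contributions}

\noindent For distributions $P$ of full support:
\begin{itemize}
\item We prove the optimality of SRR directly from the definitions. The proof needs no extreme rays, no reduction to staircase protocols, no bound on the number of outputs, no linear program and no formula for a dual solution.
\item From the same argument we obtain uniqueness of the optimum, and an explicit threshold for $\varepsilon$.
\end{itemize}

\noindent For the remaining distributions:
\begin{itemize}
\item The theorem in~\cite{LG21} is stated for every $P$, but it does not hold in that generality. We determine exactly which $P$ satisfy its conclusion, so the theorem is proved here in every case in which it is true.
\end{itemize}

\subsection{Related work}

Randomised response is due to Warner~\cite{W65}. Kairouz, Oh and Viswanath \cite[Theorem 14]{KOV16} proved that its version for larger alphabets maximises mutual information under ordinary Local Differential Privacy (LDP), for a positive prior and large $\varepsilon$. They first show that some optimal protocol is a staircase protocol, then write the problem as a linear program with $2^{|\X|}$ variables, and finally solve the dual program. Nam, Park and Lee~\cite{NPL26} give a recent geometric treatment of the first two steps, based on the extreme rays of the LDP cone.

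The work closest to ours is \cite[Appendix A-A]{LG21}, which adapts the method of~\cite{KOV16} to RLDP; see also the later article~\cite{LG24} on this framework. That proof lists two families of generators of the RLDP cone, carries over the reduction of~\cite{KOV16}, writes down a dual vector using three rational functions of $\e^{\varepsilon}$, and checks it against the generators by asymptotic expansion. We keep one idea from~\cite{KOV16,LG21}, namely to certify optimality by a linear bound that is tight on the candidate protocol. Indeed, our vector $\alpha$ is related to the dual vector $\alpha^*$ of~\cite{LG21} by $\alpha^*_x=-P_x\log P_x-\alpha_x$. However, all we need to know about $\alpha$ is that it tends to $0$.

A second idea comes from differential privacy on graphs and metric spaces. There, ElSalamouny, Chatzikokolakis and Palamidessi~\cite{ECP13,ECP14} bound a likelihood vector from below by one of its entries times the pattern $\e^{-\varepsilon d(x,\cdot)}$. They deduce that their \emph{tight-constraints mechanism} maximises the probability of guessing the input, for a region of priors. SRR is the tight-constraints mechanism of a complete multipartite graph, and Lemma~\ref{lem:floor} below is this lower bound. What we add is the observation that, together with the derivative bound of Lemma~\ref{lem:slope}, it verifies the linear bound for mutual information on the whole cone at once. We are not aware of an earlier proof along these lines, even for ordinary LDP.

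\subsection{Overview of paper}

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:opt} contains the complete proof of the theorem. Section~\ref{sec:dep} states the explicit threshold and the result for distributions with zeros. These two supplements are proved in the appendix, and Section~\ref{sec:opt} does not depend on them. Section~\ref{sec:concl} concludes.

\section{Model and Preliminaries}\label{sec:model}

Let $\X=\mathcal{S}\times\mathcal{U}$, where $\mathcal{S}$ has $a_1\geq2$ elements and $\mathcal{U}$ has $a_2\geq1$ elements, and put $a=a_1a_2$. (For $a_1=1$ there is nothing to hide, and one releases $X$ itself.) We call the sets $\{s\}\times\mathcal{U}$ \emph{blocks}. Logarithms are natural, $0\log0=0$, and inequalities between vectors are meant coordinatewise.

A protocol $\Q$ with finite output set $\mathcal{Y}$ is given by the probabilities $Q_{y|x}=\mathbb{P}(Y=y|X=x)$. Its \emph{rows} $Q_y=(Q_{y|x})_{x\in\X}$ are nonnegative vectors that sum to the all-ones vector $1_{\X}$. We discard zero rows.

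We call $\Q$ \emph{$\varepsilon$-private} if (\ref{eq:rldp}) holds for all $y,s,s'$ and every distribution of $X$ for which both sides are defined. This is $(\varepsilon,\mathcal{P}_{\X})$-RLDP in the terminology of~\cite{LG21}. As noted there, it is equivalent to
\begin{equation}\label{eq:priv}
Q_{y|x}\leq \e^{\varepsilon}Q_{y|z}\qquad\text{for all $y$ and all $x,z$ in different blocks.}
\end{equation}
Indeed, (\ref{eq:priv}) is (\ref{eq:rldp}) for the uniform distribution on $\{x,z\}$. Conversely, (\ref{eq:priv}) implies (\ref{eq:rldp}), because $\mathbb{P}(Y=y|S=s)$ is a weighted average of $Q_{y|x}$ over the block of $s$.

\begin{definition}[SRR \cite{LG21}]
Let $\varepsilon>0$ and $t=\e^{-\varepsilon}$. For $x\in\X$ define $v^x\in\mathbb{R}^{\X}$ by
\begin{equation}
v^x_z=\begin{cases}
1,&\text{if $z=x$,}\\
t,&\text{if $z$ is outside the block of $x$,}\\
t^2,&\text{if $z\neq x$ is in the block of $x$.}
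\end{cases}
\end{equation}
Then $\sum_xv^x=Z\,1_{\X}$, where $Z=1+(a-a_2)t+(a_2-1)t^2$. SRR is the protocol with rows $v^x/Z$, for $x\in\X$.
\end{definition}

SRR satisfies (\ref{eq:priv}): of two coordinates of $v^x$ in different blocks, one equals $t$ and the other lies in $\{1,t,t^2\}$.

Now fix the distribution $P$ under which utility is measured. For $C\in\mathbb{R}^{\X}_{\geq0}$ let
\begin{equation}\label{eq:h}
h(C)=(P\cdot C)\log(P\cdot C)-\sum_zP_zC_z\log(P_zC_z).
\end{equation}
When $P\cdot C>0$, this is $P\cdot C$ times the entropy of the distribution proportional to $(P_zC_z)_z$. The function $h$ is continuous and nonnegative, vanishes on the standard basis vectors, and satisfies $h(\lambda C)=\lambda h(C)$ for $\lambda\geq0$. Moreover,
\begin{equation}\label{eq:cond}
\Ent_P(X)-\MI_P(X;Y)=\Ent_P(X|Y)=\sum_yh(Q_y).
\end{equation}
Maximising utility thus amounts to minimising $\sum_yh(Q_y)$.

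\section{Optimality of SRR}\label{sec:opt}

In this section we assume that $p:=\min_xP_x>0$, and we prove the following result.

\begin{theorem}\label{thm:main}
There is an $\varepsilon_0$ such that, for all $\varepsilon\geq\varepsilon_0$, SRR maximises $\MI_P(X;Y)$ among all $\varepsilon$-private protocols. Every maximiser becomes SRR after merging outputs with proportional rows and relabelling.
\end{theorem}

We need two observations, one about privacy and one about entropy.

\begin{lemma}\label{lem:floor}
If $\Q$ is $\varepsilon$-private, then $Q_y\geq Q_{y|x}\,v^x$ for all $x$ and $y$.
\end{lemma}

\begin{proof}
For $z$ outside the block of $x$, (\ref{eq:priv}) gives $Q_{y|z}\geq tQ_{y|x}$. For $z$ in the block of $x$, any $z'$ in another block gives $Q_{y|z}\geq tQ_{y|z'}\geq t^2Q_{y|x}$. In coordinate $x$ we have equality.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $C\in\mathbb{R}^{\X}_{>0}$, and let $z\neq x$ satisfy $C_z\leq C_x$. Then $\frac{\partial h}{\partial C_z}(C)\geq p\log2$.
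\end{lemma}

\begin{proof}
We have $P\cdot C\geq P_zC_z+P_xC_x\geq(P_z+p)C_z$. Differentiating (\ref{eq:h}), we find
\begin{equation}\label{eq:der}
\frac{\partial h}{\partial C_z}(C)=P_z\log\frac{P\cdot C}{P_zC_z}\geq P_z\log\Big(1+\frac{p}{P_z}\Big)\geq p\log2,
\end{equation}
where the last step uses $\log(1+r)\geq r\log2$ for $r\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V$ be the square matrix with rows $v^x$. As $\varepsilon\to\infty$, it tends to the identity matrix, and so each $h(v^x)$ tends to $0$. Hence $V$ is invertible for large $\varepsilon$, and the vector $\alpha:=V^{-1}(h(v^x))_{x\in\X}$ tends to $0$. Choose $\varepsilon_0$ such that, for all $\varepsilon\geq\varepsilon_0$,
\begin{equation}\label{eq:small}
\text{$V$ is invertible}\qquad\text{and}\qquad\max_z\alpha_z<p\log2.
\end{equation}
Fix such an $\varepsilon$. By construction, $\alpha\cdot v^x=h(v^x)$ for every $x$.

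Let $Q_y$ be a row of an $\varepsilon$-private protocol, let $Q_{y|x}$ be a largest entry of this row, and put $C=Q_y/Q_{y|x}$. By Lemma~\ref{lem:floor} we have $v^x\leq C\leq1_{\X}$. Along the segment from $v^x$ to $C$, coordinate $x$ stays equal to $1$, while the other coordinates are nondecreasing and stay in $(0,1]$. Integrating the bound of Lemma~\ref{lem:slope} along this segment gives
\begin{equation}\label{eq:key}
h(C)-h(v^x)\ \geq\ (p\log2)\sum_{z}(C_z-v^x_z)\ \geq\ \alpha\cdot(C-v^x),
\end{equation}
and the second inequality is strict unless $C=v^x$. Since $h(v^x)=\alpha\cdot v^x$, we obtain $h(C)\geq\alpha\cdot C$, with equality if and only if $C=v^x$. Scaling back and summing over $y$, we get
\begin{equation}\label{eq:bound}
\Ent_P(X|Y)=\sum_yh(Q_y)\geq\sum_y\alpha\cdot Q_y=\alpha\cdot1_{\X}.
\end{equation}
The right-hand side does not depend on the protocol, and equality holds precisely when every row is a multiple of some $v^x$. In particular, SRR is optimal.

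For any other maximiser, merge the rows that are multiples of $v^x$ into one row $\theta_xv^x$. Then $\sum_x\theta_xv^x=1_{\X}=\sum_xv^x/Z$. As $V$ is invertible, $\theta_x=1/Z$ for all $x$.
\end{proof}

\begin{remark}
For $a_2=1$, condition (\ref{eq:priv}) is ordinary $\varepsilon$-LDP and SRR is $a$-ary randomised response. The argument above therefore also proves \cite[Theorem 14]{KOV16}.
\end{remark}

\section{Dependence on $P$}\label{sec:dep}

The size of $\varepsilon$ entered the proof only through (\ref{eq:small}). An elementary estimate of $\alpha$, given in Appendix~\ref{app:threshold}, therefore makes the threshold explicit.

\begin{proposition}\label{prop:threshold}
In Theorem~\ref{thm:main} one may take $\varepsilon_0=\log\big(\frac6p\log\frac{\e}{p}\big)$.
\end{proposition}

We now turn to the assumption $p>0$. It is explicit in~\cite{KOV16}. In~\cite{LG21} it is absent from the statement, but the last step of the proof relies on it: that step uses the strict inequality $P_F\log P_F>\sum_{x\in F}P_x\log P_x$ for sets $F$ with at least two elements, where $P_F=\sum_{x\in F}P_x$.

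The assumption cannot be dropped. Take $a_1=3$, $a_2=1$ and $P=(\frac12,\frac12,0)$. On the support of $P$, SRR acts as binary randomised response followed by an erasure with probability $t/(1+2t)$. Binary randomised response without erasure, with the third input treated like the first, is also $\varepsilon$-private, and it has strictly higher utility for every $\varepsilon>0$. The next result, proved in Appendix~\ref{app:zeros}, shows that this example is typical.

\begin{proposition}\label{prop:zeros}
Suppose that the support $A$ of $P$ is a proper subset of $\X$.
\begin{enumerate}
\item If $|A|=1$, or if $a_1=2$ and $A$ has exactly one point in each block, then SRR is optimal for every $\varepsilon>0$.
\item In all other cases, SRR is strictly suboptimal for all sufficiently large $\varepsilon$.
\end{enumerate}
\end{proposition}

\section{Conclusion and future work}\label{sec:concl}

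The optimality of SRR for large $\varepsilon$ follows from two facts. Every row of a private protocol, scaled to have maximum $1$, dominates one of the vectors $v^x$, and any excess costs entropy at a rate that does not vanish as $\varepsilon$ grows. Together with Proposition~\ref{prop:zeros}, this decides for every $P$ whether SRR is eventually optimal.

Two questions are left open here. We have not tried to optimise Proposition~\ref{prop:threshold}, and one may ask for the smallest valid $\varepsilon_0$ for a given $P$. One may also ask for a similar argument when $\mathcal{F}$ is a confidence set, which is the other case studied in~\cite{LG21}. There privacy constrains only averages over blocks, so a substitute for Lemma~\ref{lem:floor} would be needed.

\begin{thebibliography}{9}

\bibitem{LG21}
M.~Lopuha\"a-Zwakenberg and J.~Goseling, ``The privacy-utility tradeoff of robust local differential privacy,'' arXiv:2101.09139, 2021.

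\bibitem{W65}
S.~L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{Journal of the American Statistical Association}, vol.~60, no.~309, pp.~63--69, 1965.

\bibitem{KOV16}
P.~Kairouz, S.~Oh and P.~Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016. arXiv:1407.1338.

\bibitem{NPL26}
S.-H. Nam, H.-Y. Park and S.-H. Lee, ``Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives,'' arXiv:2605.02319, 2026.

\bibitem{LG24}
M.~Lopuha\"a-Zwakenberg and J.~Goseling, ``Mechanisms for robust local differential privacy,'' \emph{Entropy}, vol.~26, no.~3, art.~233, 2024.

\bibitem{ECP13}
E.~ElSalamouny, K.~Chatzikokolakis and C.~Palamidessi, ``A differentially private mechanism of optimal utility for a region of priors,'' in \emph{Principles of Security and Trust (POST)}, Springer, 2013.

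\bibitem{ECP14}
E.~ElSalamouny, K.~Chatzikokolakis and C.~Palamidessi, ``Generalized differential privacy: Regions of priors that admit robust optimal mechanisms,'' in \emph{Horizons of the Mind: A Tribute to Prakash Panangaden}, Springer, 2014.

\end{thebibliography}

\appendices

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:threshold}}\label{app:threshold}

Put $L=\log(\e/p)\geq1$. We have to verify (\ref{eq:small}) for $t\leq t_0:=p/(6L)$.

Since $a\leq1/p$, the off-diagonal entries in each row of $V$ sum to at most $at\leq\frac16$. Hence $\|Vw\|_\infty\geq\frac56\|w\|_\infty$ for all $w$. It follows that $V$ is invertible and that
\begin{equation}\label{eq:alpha}
\|\alpha\|_\infty\leq\tfrac65\max_xh(v^x).
\end{equation}

By the equality in (\ref{eq:der}), $h$ is nondecreasing in each coordinate. So $h(v^x)\leq h(C)$, where $C_x=1$ and $C_z=t$ for $z\neq x$. The number $m=P\cdot C$ satisfies both $m\leq P_x+t$ and $m\leq1$. Therefore
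\begin{equation}
h(v^x)\leq P_x\log\frac{m}{P_x}+\sum_{z\neq x}tP_z\log\frac{m}{tP_z}\leq t+t\log\frac1{tp}=t\log\frac{\e}{tp}.
\end{equation}
The last expression is increasing in $t\in(0,1]$. Using $\log L\leq L-1$ and $\log6<2$, we get
\begin{equation}
h(v^x)\leq t_0\log\frac{\e}{t_0p}=\frac{p}{6L}\,(2L-1+\log6+\log L)\leq\frac p2.
\end{equation}
Now (\ref{eq:alpha}) gives $\|\alpha\|_\infty\leq\frac35p<p\log2$. \qed

\subsection{Proof of Proposition \ref{prop:zeros}}\label{app:zeros}

The value $h(C)$ depends only on the coordinates of $C$ in $A$. Also, $h(C+C')\geq h(C)+h(C')$, by concavity of entropy.

\emph{Part 1.} If $|A|=1$, every protocol has utility $0$. In the other case, restrict all rows to the two points of $A$. By (\ref{eq:priv}), each row of an $\varepsilon$-private protocol can then be written as $\beta_y(1,t)+\beta'_y(t,1)$ with $\beta_y,\beta'_y\geq0$. The rows sum to $(1,1)$, so $\sum_y\beta_y=\sum_y\beta'_y=1/(1+t)$. Hence
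\begin{equation}
\sum_yh(Q_y)\geq\frac{h(1,t)+h(t,1)}{1+t}.
\end{equation}
Since $a_1=2$, each $v^x$ restricts to one of $(1,t)$, $(t,t^2)$, $(t,1)$ and $(t^2,t)$. These are multiples of $(1,t)$ or $(t,1)$, so SRR attains the bound.

\emph{Part 2.} We first show that there is an $x_0\notin A$ such that at least two points of $A$ lie outside the block of $x_0$. Suppose not, and take any $x\notin A$. At most one point of $A$ lies outside the block of $x$. As $|A|\geq2$, this block contains a point of $A$ as well as $x$, so $a_2\geq2$. Every other block has at most one point of $A$, so it too contains a point that is not in $A$. Our supposition now applies to every block: each has at most one point of $A$ outside it. Summing over the blocks gives $(a_1-1)|A|\leq a_1$. This forces $a_1=|A|=2$, with one point of $A$ in each block, which is a case of Part 1.

Fix such an $x_0$, and let $\X'=\X\setminus\{x_0\}$. We improve on SRR by removing the output $x_0$. As $t\to0$, the submatrix of $V$ indexed by $\X'\times\X'$ tends to the identity, and the entries of $v^{x_0}$ on $\X'$ are at most $t$. For small $t$ we can therefore write
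\begin{equation}
v^{x_0}=\sum_{x\in\X'}\gamma_xv^x\quad\text{on $\X'$},\qquad\text{with }\gamma_x=O(t).
\end{equation}
For small $t$ the vectors $(1+\gamma_x)v^x/Z$, with $x\in\X'$, are nonnegative, and they sum to $1$ in each coordinate of $\X'$. They thus define a protocol $\Q$ on the inputs $\X'$, and it satisfies (\ref{eq:priv}) there.

Extend $\Q$ to $\X$ by treating the input $x_0$ like a fixed $x_1\in\X'$. We take $x_1$ in the block of $x_0$ if $a_2\geq2$, and arbitrary if $a_2=1$. A point outside the block of $x_0$ then either equals $x_1$ or lies outside the block of $x_1$, so (\ref{eq:priv}) still holds. Since $h$ ignores the coordinate $x_0$, (\ref{eq:cond}) gives
\begin{equation}\label{eq:gain}
\MI_P(X;\Q(X))-\MI_P(X;\operatorname{SRR}(X))=\frac1Z\Big(h(v^{x_0})-\sum_{x\in\X'}\gamma_xh(v^x)\Big).
\end{equation}
The sum on the right is $o(t)$, because $\gamma_x=O(t)$ and $h(v^x)\to0$. On the other hand, let $1_B$ be the indicator vector of the complement $B$ of the block of $x_0$. Then $v^{x_0}\geq t\,1_B$, so $h(v^{x_0})\geq t\,h(1_B)$. The constant $h(1_B)$ is positive, because $B$ contains at least two points of $A$. Hence (\ref{eq:gain}) is positive for all sufficiently small $t$. \qed

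\end{document}
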